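# A 0.59-Approximation Algorithm for the MAX-2-Local Hamiltonian Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized classical polynomial-time algorithm with expected approximation ratio 0.59 for MAX-2-Local Hamiltonian on qubits. The only assumption is that every local term is positive semidefinite. Hallgren, Lee, and Parekh obtained 0.328 for this problem, Parekh and Thompson obtained 0.387, and product states cannot guarantee more than 1/2. Our algorithm rounds a semidefinite program to a product state and then entangles the qubits using a bosonic Gaussian state. It outputs a polynomial-size description of a state whose energy can be computed classically in polynomial time. If the terms also have no 1-local part, as in Quantum Max Cut, the ratio improves to 0.615.

## 1 Introduction

Finding an extreme eigenvalue of a local Hamiltonian is the quantum counterpart of constraint satisfaction, and it is QMA-hard already for two-qubit interactions. A classical approximation algorithm must therefore work with states that have short descriptions. Product states are the usual choice, but they earn at most half of the optimum on a single singlet projector. Entangled states are known to do better for special interactions. We show that an efficient algorithm passes this barrier for all positive two-qubit interactions.

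### The MAX-2-Local Hamiltonian problem

An instance is a sum $H=\sum_{(p,q)\in E}H_{pq}$ on $n$ qubits, where $H_{pq}\succeq0$ acts on qubits $p$ and $q$. The goal is a state whose energy is close to $\mathrm{OPT}=\lambda_{\max}(H)$. The graph and the norms of the terms are arbitrary. Diagonal terms give MAX-2-CSP, and weighted singlet projectors give Quantum Max Cut.

### Related work

Gharibian and Kempe [7] proved that some product state has energy at least $\mathrm{OPT}/2$. Hallgren, Lee, and Parekh [9] gave the first algorithm to beat the trivial ratio $1/4$ by a constant, reaching 0.328. Parekh and Thompson [14] raised this to 0.387, the best ratio we have found in the literature for the general problem. They later conjectured that $1/2$ can be attained with product states [16].

More is known when there are no 1-local parts. Jorquera et al. [11] reach 0.595 for maximally entangled projectors on qubits. For Quantum Max Cut, a line of work including [8, 1, 15, 13, 3] has led to the classical ratio 0.614 [3, 4]. The larger ratio announced in [6] relies on measuring a Rydberg atom system. On bounded-degree graphs, shallow circuits improve product states by an amount that depends on the degree [2].

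### Our results

We obtain ratio **0.59** for every instance (Theorem 5). For instances without 1-local parts we obtain **0.615** (Theorem 12), which slightly improves the classical ratio above even for Quantum Max Cut.

We split each term into a 1-local part and a nonnegative combination of maximally entangled projectors. The algorithm reproduces every single-qubit moment of the relaxation, scaled by exactly the approximation ratio, so only the projectors need further analysis.

Our starting points are the Gaussian rounding of [8, 14], which rests on [5], and the star bound of [1, 15, 11]. The idea of entangling a product state while preserving the directions of its Bloch vectors comes from [1, 12, 3]. We add three ingredients.

1. A damping step fixes the single-qubit means at a controlled cost in correlation.
2. A star bound that involves the Bloch vectors pays for much of that cost.
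3. An entangling step treats all edges at once, each with its own optimal phase. It is inspired by spin-wave theory [10], but it defines an exact qubit state and uses no large-spin approximation.

### Open questions

The constants are not optimized. How far can they be raised? Can a shallow qubit circuit replace the Gaussian state? Does the method extend to qudits?

## 2 Background

### 2.1 Approximating quantum problems

**Definition 1.** An *$\alpha$-approximation* for MAX-2-Local Hamiltonian is a randomized classical polynomial-time algorithm that outputs a description of a state $\rho$ with $\mathbb E\,\mathrm{Tr}(H\rho)\ge\alpha\,\mathrm{OPT}$. We require that the two-qubit marginals of $\rho$ be computable from the description in polynomial time.

We describe the algorithms in exact arithmetic. The maximally mixed state gives $\mathrm{OPT}\ge\frac14\sum\|H_{pq}\|$, so small numerical errors are absorbed by the slack in our constants.

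### 2.2 A lemma on randomized rounding

Write $\hat g=g/|g|$.

**Lemma 2** ([5, Lemma 2.1]). *Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^3$ with $\mathbb E\,gg'^{T}=tI$. Then $\mathbb E\,\hat g\cdot\hat g'$ equals*
$$\varphi(t)=\frac{8t}{3\pi}\,{}_2F_1\!\left(\tfrac12,\tfrac12;\tfrac52;t^2\right)=\frac8{3\pi}\Big(t+\frac{t^3}{10}+\frac{9t^5}{280}+\frac{5t^7}{336}+\frac{35t^9}{4224}+\cdots\Big).$$

All coefficients are positive, $\varphi(1)=1$, and $\varphi'\le1$ on $[0,1/3]$. Put $c=8/(9\pi)$ and $\psi(r)=\varphi(r)/(2r)$. Define
$$f(y)=0.2862+\tfrac13(y-1)\quad(-1\le y<1),\qquad f(y)=\varphi(y/3)\quad(1\le y\le3).$$
Truncate the series after the five displayed terms. Its tangents at $y=1,\,2.1,\,2.61$ and at $r=0.9$ give, for $y\in[1,3]$ and $r\in[0,1]$,
$$f(y)\ge\max\{0.2862+0.2929(y-1),\ 0.34y-0.085,\ 0.393y-0.212\},\tag{1}$$
$$\psi(r)\ge0.3358+0.152r.\tag{2}$$

### 2.3 Gaussian states

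We use the following standard facts about centered Gaussian states $\tau$ of bosonic modes with annihilation operators $A_p$ [17].

- For each $m\ge0$ there is a one-mode Gaussian state (a squeezed vacuum) with $\mathrm{Tr}(\tau A^2)=m$ and occupation $N=\mathrm{Tr}(\tau A^\dagger A)$, where $N(N+1)=m^2$.
- Tensor products, partial traces, unitary changes of modes, and random Gaussian displacements preserve Gaussianity.
- If a mode has $\mathrm{Tr}(\tau A^2)=0$ and occupation $\theta$, its state is $\sum_j\theta^j(1+\theta)^{-j-1}|j\rangle\langle j|$.
- For $d$ modes and coherent states $|\zeta\rangle$, the function $\pi^{-d}\langle\zeta|\tau|\zeta\rangle$ is the density of a centered complex Gaussian vector. Its moments are $\mathbb E\,\zeta_p\zeta_q=\mathrm{Tr}(\tau A_pA_q)$ and $\mathbb E\,\zeta_p\bar\zeta_q=\mathrm{Tr}(\tau A_pA_q^\dagger)$.

### 2.4 Notation

Let $W_p=(W_{p1},W_{p2},W_{p3})$ be the Pauli matrices on qubit $p$. A *test* on $(p,q)$ is an orthogonal $3\times3$ matrix $O$ with determinant $-1$. We associate with it the operator
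$$P_O=\tfrac14(I+W_p\cdot OW_q).$$
Since $-O$ is a rotation, $-OW_q$ obeys the Pauli relations. Hence $P_O$ is a singlet projector up to a unitary on $q$. We have $\mathrm{Tr}(P_OP_{O'})=(1+\mathrm{tr}\,O'O^T)/4$, so two tests have orthogonal projectors exactly when $O'=(2ee^T-I)O$ for a unit vector $e$.

## 3 The algorithm and analysis

### The setup

Let $L_{pq}$ be the traceless 1-local part of $H_{pq}$. The remainder $H_{pq}-L_{pq}$ is the average of $H_{pq}$ and $W_{p2}W_{q2}H_{pq}^TW_{p2}W_{q2}$, so it is positive semidefinite. A singular value decomposition of its coefficient matrix, with both factors in $SO(3)$, diagonalizes it in a rotated Bell basis. Therefore
$$H_{pq}=L_{pq}+\sum_{j=1}^4\omega_{pqj}P_{O_{pqj}},\qquad\omega_{pqj}\ge0,\tag{3}$$
with four mutually orthogonal projectors. We call these the tests of the edge.

### A semidefinite program relaxation

We use the second level of the quantum Lasserre hierarchy, as in [15]. Its variable is a linear functional $\langle\cdot\rangle$ on the span of the Pauli strings of weight at most 4:
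$$\text{maximize }\langle H\rangle\quad\text{subject to}\quad\langle I\rangle=1,\quad\langle B^\dagger B\rangle\ge0\ \text{ for all }B\text{ of weight at most }2.\tag{S}$$
Here $B$ ranges over complex linear combinations of Pauli strings.

**Claim 3.** *The program (S) is an SDP of polynomial size with value at least OPT. On any two qubits, a feasible functional is a quantum state.*

*Proof.* The constraint says that a moment matrix of order $O(n^2)$ is positive semidefinite. Every state is feasible. Every positive operator on two qubits is of the form $B^\dagger B$ with $B$ of weight at most 2. ∎

Fix a feasible functional, and let $a_p=\langle W_p\rangle$ and $r_p=|a_p|$. For a test $O$ on $(p,q)$, put
$$a=a_p,\quad b=Oa_q,\quad T=\langle W_p(OW_q)^T\rangle,\quad y=\mathrm{tr}\,T,\quad\delta=|a-b|.$$
Then $\langle P_O\rangle=(1+y)/4$, so $y\in[-1,3]$. The *load* of the test is
$$x=\tfrac12(y-1+Q),\qquad\text{where }Q=\tfrac13\delta^2-\tfrac16\max(r_p,r_q)^2.$$
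It does not depend on the order of $p$ and $q$. A test is *heavy* if $x>0$. Lemma 6 shows that each edge has at most one heavy test.

### The algorithm and analysis

We first describe the output states.

**Definition 4.** Let $\theta>0$ and $s=1+\theta$. Let $u_1,\dots,u_n$ be unit vectors in $\mathbb R^3$. Let $M$ be a complex symmetric matrix with zero diagonal and $\sum_q|M_{pq}|^2\le\theta s$ for all $p$. The state $\rho(u,M,\theta)$ is obtained as follows.

Take a centered Gaussian state $\tau$ with $\mathrm{Tr}(\tau A_pA_q)=M_{pq}$ and all occupations equal to $\theta$. Lemma 11 constructs one. On qubit $p$, let $|0\rangle$ and $|1\rangle$ have Bloch vectors $u_p$ and $-u_p$. Map mode $p$ to qubit $p$ by the channel with Kraus operators $|0\rangle\langle0|+|1\rangle\langle1|$ and $|0\rangle\langle j|$ for $j\ge2$.

Our parameters are
$$\theta=\frac1{40},\qquad\mu=\frac{0.62}{1+\theta^2}=0.61961\ldots,\qquad k_p=\frac{\mu-\psi(r_p)}{1-r_p\psi(r_p)},\qquad h_p=k_pr_p.$$

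**Algorithm 1.**

1. Solve (S). Compute the decompositions (3) and the loads.
2. Sample a centered Gaussian family $g_0\in\mathbb R$, $g_p\in\mathbb R^3$, with covariance $\mathrm{Re}\langle BB'\rangle$ for $B,B'\in\{I,W_{pi}\}$. Set $w_p=\mathrm{sgn}(g_0)\,\hat g_p$.
3. Set $v_p=\Lambda_pw_p+k_pa_p$, where $\Lambda_p=(1-0.54h_p)I-0.46h_p\,\hat a_p\hat a_p^T$.
4. Independently for each $p$, set $u_p=\pm\hat v_p$ with probabilities $(1\pm|v_p|)/2$.
5. Suppose edge $(p,q)$ has a heavy test, with load $x$ and projector $|\gamma\rangle\langle\gamma|$. In the bases of Definition 4, set
$$|M_{pq}|=\min\{0.28x,\ 0.16\sqrt x\},\qquad\arg M_{pq}=\arg(\gamma_{11}/\gamma_{00}).$$
Take $M_{qp}=M_{pq}$, and set all other entries to zero.
6. Output $\rho(u,M,\theta)$.

The direction of a zero vector, and the phase when $\gamma_{00}=0$, may be chosen arbitrarily.

**Theorem 5.** *For every qubit Hamiltonian $H=\sum H_{pq}$ with positive semidefinite two-qubit terms, Algorithm 1 runs in polynomial time and outputs a state with expected energy at least $0.59\,\mathrm{OPT}$.*

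The proof uses six lemmas. Lemmas 6 and 7 constrain the loads. Lemmas 8–10 analyze the product state $u$, and Lemma 11 analyzes the entangling step.

We use the following fact twice. If $B,B'$ are anticommuting Hermitian operators of norm at most 1, then $\langle B\rangle^2+\langle B'\rangle^2\le1$ in any state. This holds because $(B\cos t+B'\sin t)^2\preceq I$ for all $t$.

**Lemma 6.** *For every test and every unit vector $e$,*
$$\frac{y-1}2\le e^TTe\le1-|e\cdot(a-b)|.$$
*Consequently $\delta\le(3-y)/2$ and $-\frac16\le Q\le(3-y)^2/12$. The loads of two orthogonal tests on the same pair satisfy $x+x'\le0$.*

*Proof.* The test $O'=(2ee^T-I)O$ has $y'=2e^TTe-y\ge-1$, which is the lower bound. The upper bound holds for any two commuting $\pm1$ observables, here $e\cdot W_p$ and $e\cdot OW_q$. Taking $e$ parallel to $a-b$ bounds $\delta$.

For the last statement, put $\xi=1-e^TTe$, and let $a_\perp,b_\perp$ be the components orthogonal to $e$. The observables $\hat a_\perp\cdot W_p$ and $(e\cdot W_p)(e\cdot OW_q)$ anticommute, so $|a_\perp|^2\le2\xi-\xi^2$. The same bound holds for $b_\perp$. Since $b'=(2ee^T-I)b$,
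$$\tfrac12(Q+Q')\le\tfrac13\big(\xi^2+|a_\perp|^2+|b_\perp|^2\big)-\tfrac16|b_\perp|^2\le\xi-\tfrac16\xi^2.$$
Thus $x+x'=-\xi+\frac12(Q+Q')\le0$. ∎

**Lemma 7** (star bound). *Fix a qubit $p$ and a set $J$ of other qubits. Choose one test $O_q$ on $(p,q)$ for each $q\in J$. Then $\sum_qx_q\le1$ and $\sum_q(y_q-1)/2\le1$.*

*Proof.* Let $d=|J|\ge1$ and $b_q=O_qa_q$. Let $\bar b$ be the mean of the $b_q$, and put $\Sigma=\sum_q|b_q-\bar b|^2$. Define
$$V_q=-O_qW_q,\qquad S=\sum_qV_q,\qquad Z=-W_p\cdot S-I.$$
The Pauli relations give
$$Z^2=S\cdot S+I,\qquad ZW_p+W_pZ=-2S-2W_p,\qquad\langle Z\rangle=\sum_qy_q-1.$$

For $q\ne q'$, the swap operator $\Pi=(I+V_q\cdot V_{q'})/2$ anticommutes with $e\cdot(V_q-V_{q'})/2$ for every unit $e$. Hence
$$\langle V_q\cdot V_{q'}\rangle=2\langle\Pi\rangle-1\le\langle\Pi\rangle^2\le1-\tfrac14|b_q-b_{q'}|^2.$$
Summing gives $\langle Z^2\rangle\le(d+1)^2-d\Sigma/2$.

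Now apply positivity to the square of $Z-(d+1)I-v\cdot W_p$, with $v=d\bar b-(d+2)a$. This gives $2(d+1)\langle Z\rangle\le\langle Z^2\rangle+(d+1)^2-|v|^2$. With $t=1+2/d$, we obtain
$$\sum_q(y_q-1)\le2-\frac d{4(d+1)}\Sigma-\frac{d^2}{2(d+1)}|\bar b-ta|^2.\tag{4}$$
This proves the second inequality.

For $d=1$, the first inequality follows from $y-1+Q\le2-2\delta+\delta^2/3\le2$. For $d\ge2$, the terms subtracted in (4) total at least $\frac16\Sigma+\frac d3|\bar b-ta|^2$. Also,
$$\sum_qQ_q\le\sum_q\Big(\tfrac13|a-b_q|^2-\tfrac16|b_q|^2\Big)=\tfrac16\Sigma+d\Big(\tfrac13|a-\bar b|^2-\tfrac16|\bar b|^2\Big).$$
It remains to note that, for $1\le t\le2$,
$$\tfrac13|\bar b-ta|^2-\tfrac13|a-\bar b|^2+\tfrac16|\bar b|^2=\tfrac16|\bar b-2(t-1)a|^2+\tfrac13(t-1)(3-t)|a|^2\ge0.\qquad∎$$

**Lemma 8.** *Step 2 gives $\mathbb E\,w_p=\psi(r_p)a_p$. For every test, the matrix $F=\mathbb E\,w_p(Ow_q)^T$ satisfies*
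$$\mathrm{tr}\,F\ge f(y),\qquad\|F\|\le\tfrac13,\qquad e^TFe\le\tfrac13-c\,|e\cdot(a-b)|\quad\text{for all unit }e.$$

*Proof.* The covariance matrix in Step 2 is positive semidefinite by (S). Each $g_p$ is standard, $\mathbb E\,g_0g_p=a_p$, and $\mathbb E\,g_p(Og_q)^T=T$.

For the mean, take $g,g'$ as in Lemma 2 with $t=r_p$. By rotational symmetry, $\mathbb E[\mathrm{sgn}(e\cdot g')\hat g]=\beta e$ for a number $\beta$ independent of the unit vector $e$. Averaging $\mathrm{sgn}(e\cdot g')e$ over uniform $e$ gives $\hat g'/2$, so $\beta=\varphi(r_p)/2$. For $e=\hat a_p$, the pair $(e\cdot g',g)$ has the law of $(g_0,g_p)$. This proves the first statement.

Write a singular value decomposition $T=\sum_it_ie_ie_i'^T$, where $0\le t_i\le1$. The three pairs $(X_i,X_i')=(e_i\cdot g_p,\ e_i'\cdot Og_q)$ are independent. With $\Delta_i=(1+\lambda)(1+\lambda')-\lambda\lambda't_i^2$,
$$\mathbb E\,e^{-(\lambda X_i^2+\lambda'X_i'^2)/2}=\Delta_i^{-1/2},\qquad\mathbb E\,X_iX_i'\,e^{-(\lambda X_i^2+\lambda'X_i'^2)/2}=t_i\Delta_i^{-3/2}.$$
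Use $|g|^{-1}=\int_0^\infty(2\pi\lambda)^{-1/2}e^{-\lambda|g|^2/2}\,d\lambda$ for both vectors, and set $\xi=\lambda\lambda'/((1+\lambda)(1+\lambda'))$. Off-diagonal entries vanish by symmetry, so
$$F=\sum_it_i\kappa_i(t)\,e_ie_i'^T,\qquad\kappa_i(t)=\int\frac{d\varsigma(\xi)}{(1-\xi t_i^2)\prod_j\sqrt{1-\xi t_j^2}}.$$
Here $\varsigma$ is a positive measure on $[0,1)$ that does not depend on $T$.

Each $\kappa_i$ increases in every $t_j$. When all $t_j$ equal $t$, Lemma 2 gives $\kappa_i=\varphi(t)/(3t)$. Therefore $c\le\kappa_i\le\frac13$. It follows that $\|F\|\le\frac13$ and $\|F-cT\|\le\frac13-c$. Lemma 6 now gives the bound on $e^TFe$.

For the trace, let $d_i=e_i^TTe_i$. Then $|d_i|\le t_i$, $\sum d_i=y$, and $\mathrm{tr}\,F=\sum d_i\kappa_i(t)$. Let $N=\sum_i\max(-d_i,0)$. The functions $d/(1-\xi d^2)$ and $-\log(1-\xi d^2)$ are convex on $[0,1]$. Monotonicity and Jensen's inequality, applied to the positive parts of the $d_i$, give
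$$\mathrm{tr}\,F\ge\varphi\big((y+N)/3\big)-N/3.$$
By Lemma 6, $d_i\ge(y-1)/2$. If $y\ge1$, then $N=0$ and we are done.

Suppose $y<1$. If some $d_i$ is negative, the other two sum to at most $1+d_i\le1$, and each is at most 1. So in all cases $y+N\le1$. Since $\varphi'\le1$ on $[0,1/3]$, we get $\mathrm{tr}\,F\ge\varphi(1/3)-(1-y)/3\ge f(y)$. ∎

For a test $O$ on $(p,q)$, write $\Phi=\mathbb E\,u_p\cdot Ou_q$. Also put $G(\ell)=0.54\ell+0.46/3$.

**Lemma 9.** *Step 4 is well defined, and $\mathbb E\,u_p=\mu a_p$. For every test and every $\ell\le f(y)$,*
$$\Phi+0.3\,Q\ge\ell-0.352\,G(\ell)^2,\tag{5}$$
$$\Phi+0.15\,Q\ge\ell-0.3\,G(\ell)^2-(3-y)^2/80.\tag{6}$$

*Proof.* We first show that $0.195\le k_p\le0.26$. Write $r=r_p$. Convexity gives $\psi(r)\le\psi(0)(1+0.18r)$, so
$$\psi(r)(1-0.195r)\le\psi(0)=4/(3\pi)<\mu-0.195.$$
This is the lower bound. The upper bound says that $\psi(r)\ge(\mu-0.26)/(1-0.26r)$. The right side is increasing and convex. It is below $0.4235$ at $r=0.58$ and below $0.486$ at $r=1$. So the bound follows from $\psi\ge\psi(0)$ on $[0,0.58]$, and from (2) on $[0.58,1]$.

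For $h\le0.26$ we have $(1-0.54h)^2\le1-h$. Writing $h=h_p$ and $t=\hat a_p\cdot w_p$,
$$|v_p|^2\le(1-h)(1-t^2)+\big((1-h)t+h\big)^2=1-h(1-h)(1-t)^2\le1.$$
Lemma 8 and the choice of $k_p$ give $\mathbb E\,\Lambda_pw_p=(\mu-k_p)a_p$. Hence $\mathbb E\,u_p=\mu a_p$.

Put $\chi=\mu^2-(\mu-k_p)(\mu-k_q)$. Independence in Step 4 gives $\Phi=\mathbb E\,v_p\cdot Ov_q$, which expands to
$$\begin{aligned}\Phi={}&(1-0.54h_p)(1-0.54h_q)\,\mathrm{tr}\,F+\chi\,a\cdot b+0.46^2h_ph_q(\hat a\cdot\hat b)\,\hat a^TF\hat b\\&-0.46h_p(1-0.54h_q)\,\hat a^TF\hat a-0.46h_q(1-0.54h_p)\,\hat b^TF\hat b.\end{aligned}$$
Insert the three bounds of Lemma 8, and abbreviate $G=G(\ell)$.

The contributions that involve neither $\chi$ nor $c$ total at least
$$\ell-G\,(h_p+h_q-0.54h_ph_q)+0.012\,h_ph_q\ \ge\ \ell-|G|(h_p+h_q).$$
The contributions that involve $c$ total at least $\frac19\min(k_p,k_q)\delta^2$. This is because $0.46c(1-0.54\cdot0.26)>\frac19$ and $|a\cdot(a-b)|+|b\cdot(a-b)|\ge\delta^2$.

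Next, $a\cdot b=(r_p^2+r_q^2-\delta^2)/2$. The quantity $\chi/2-\min(k_p,k_q)/9$ increases in both $k_p$ and $k_q$. It is below $0.1$ when both equal $0.26$. Thus
$$\Phi\ge\ell-|G|(k_pr_p+k_qr_q)+\tfrac\chi2(r_p^2+r_q^2)-0.1\,\delta^2.$$

Assume $r_q\ge r_p$ by symmetry, and let $\sigma\in\{0.3,0.15\}$. Add $\sigma Q$ and complete the squares in $r_p$ and $r_q$:
$$\Phi+\sigma Q\ge\ell-\Big(0.1-\frac\sigma3\Big)\delta^2-\frac{G^2}2\Big(\frac{k_p^2}\chi+\frac{k_q^2}{\chi-\sigma/3}\Big).$$
The last bracket is convex in each of $k_p,k_q$ separately, so its maximum over $[0.195,0.26]^2$ is at a corner. At the corners, $\chi$ takes the values $0.2036\ldots$, $0.2312\ldots$ and $0.2545\ldots$. For both values of $\sigma$ the maximum is at $(0.26,0.26)$. There, half the bracket is below $0.352$ for $\sigma=0.3$ and below $0.3$ for $\sigma=0.15$. Using $\delta\le(3-y)/2$ completes the proof. ∎

The next lemma says how much the entangling step must gain, or may lose, at a given load. Define
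$$z(x)=\begin{cases}0.28\,x,&x\le0,\\0.2665\,x,&0\le x\le16/49,\\0.1522\sqrt x,&16/49<x\le1.\end{cases}$$
Loads lie in $[-13/12,1]$ by Lemmas 6 and 7, so $|z|<1$.

**Lemma 10.** *Every test satisfies $(1+z)(1+\Phi)\ge0.62\,(1-z)(1+y)$, where $z=z(x)$.*

*Proof.* Take $\ell$ to be one of the lines below $f$ from Section 2.2. The right sides of (5) and (6) are then concave in $y$. A linear lower bound on an interval can therefore be checked at the two endpoints.

| Interval of $y$ | $\ell$ | Bound | Endpoint values (rounded down) | Linear lower bound |
|---|---|---|---|---|
| $[-1,1]$ | $0.2862+(y-1)/3$ | (5) | $-0.3815,\ 0.2528$ | $0.2528+0.3172(y-1)$ |
| $[1,1.9]$ | $0.2862+0.2929(y-1)$ | (5) | $0.2528,\ 0.4784$ | $0.2528+0.25(y-1)$ |
| $[1.45,2.4]$ | $0.34y-0.085$ | (6) | $0.3360,\ 0.6363$ | $0.322y-0.137$ |
| $[2.4,3]$ | $0.393y-0.212$ | (6) | $0.6365,\ 0.8301$ | $0.322y-0.137$ |

Substituting $Q=1+2x-y$ gives $1+\Phi\ge R_i$, where
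$$\begin{aligned}R_1&=0.0184+0.6172(1+y)-0.6x&&\text{for }-1\le y\le1,\\R_2&=0.1528+0.55(1+y)-0.6x&&\text{for }1\le y\le1.9,\\R_3&=0.241+0.472(1+y)-0.3x&&\text{for }1.45\le y\le3.\end{aligned}$$

We next confine $y$ in terms of $x$. We have $1+y=2+2x-Q$. By Lemma 6, $1+y\le\frac{13}6+2x$ and $2x\le y-1+(3-y)^2/12$. The last expression increases in $y$, which gives two cases.

- If $x\ge0$, then $y>0.46$. Hence $Q\le0.54$ and $1+y\ge1.46+2x$.
- If $x>16/49$, then $y>1.45$. Hence $Q\le0.21$ and $1+y\ge1.79+2x$.

If $x\le16/49$, then $y<1.9$, and we may use $R=\min(R_1,R_2)$. Otherwise we use $R=R_3$. For fixed $x$, the difference
$$(1+z)R-0.62(1-z)(1+y)$$
is concave in $y$, so again only endpoints need checking.

For $x\le0$, the lower endpoint is $y=-1$, where the difference is clearly positive. Every other endpoint has the form $1+y=L+2x$. When $x\ge0$ and $L=13/6$, we have $y>1$, so $R_2\le R_1$. The remaining cases are listed below, with $t=\sqrt x$ and coefficients rounded to five places.

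| Range of $x$ | $R$ | $L$ | Difference |
|---|---|---|---|
| $x\le0$ | $R_1$ | $13/6$ | $0.01233+0.15012x+0.52483x^2$ |
| $x\le0$ | $R_2$ | $13/6$ | $0.00113+0.01258x+0.48720x^2$ |
| $[0,16/49]$ | $R_2$ | $13/6$ | $0.00113-0.02370x+0.46371x^2$ |
| $[0,16/49]$ | $R_1$ | $1.46$ | $0.01431-0.11931x+0.49953x^2$ |
| $[0,16/49]$ | $R_2$ | $1.46$ | $0.05060-0.24404x+0.46371x^2$ |
| $(16/49,1]$ | $R_3$ | $13/6$ | $-0.07967+0.39679t-0.596t^2+0.28674t^3$ |
| $(16/49,1]$ | $R_3$ | $1.79$ | $-0.02392+0.33418t-0.596t^2+0.28674t^3$ |

All five quadratics have negative discriminant. Each cubic has its local maximum to the left of $4/7$, so its minimum on $[4/7,1]$ is its local minimum. These minima occur near $t=0.830$ and $t=0.995$. They exceed $0.0029$ and $0.0009$, respectively. ∎

**Lemma 11.** *Let $1/50\le\theta\le1/40$. The state $\rho=\rho(u,M,\theta)$ exists, and its two-qubit marginals can be computed in polynomial time. Qubit $p$ has Bloch vector $(1+\theta^2)s^{-2}u_p$. For every test on $(p,q)$, with $m=|M_{pq}|$,*
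$$\mathrm{Tr}(P_O\rho)\ge\frac{1+u_p\cdot Ou_q}{4s^2}\cdot\frac{1+z}{1-z}\tag{7}$$
*holds with $z=-m$. It holds with $z=m/s^2$ if $P_O=|\gamma\rangle\langle\gamma|$ and $\arg M_{pq}=\arg(\gamma_{11}/\gamma_{00})$.*

*Proof.* Take a Takagi factorization $M=U\,\mathrm{diag}(m_j)\,U^T$, with $U$ unitary and $m_j\ge0$. Prepare independent squeezed vacua with parameters $m_j$ and occupations $N_j$, and change modes by $U$. Then $\mathrm{Tr}(\tau A_pA_q)=M_{pq}$.

Mode $p$ now has occupation $\theta_p=\sum_j|U_{pj}|^2N_j$. By convexity,
$$\theta_p(1+\theta_p)\le\sum_j|U_{pj}|^2m_j^2=\sum_q|M_{pq}|^2\le\theta(1+\theta).$$
So $\theta_p\le\theta$. Independent circularly symmetric Gaussian displacements raise each occupation to $\theta$ without changing $M$. All second moments of $\tau$ are explicit.

Since $M_{pp}=0$, mode $p$ is diagonal in the number basis and is in state $|1\rangle$ with probability $\theta/s^2$. The Bloch vector of qubit $p$ is therefore $(1-2\theta/s^2)u_p=(1+\theta^2)s^{-2}u_p$.

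Now restrict $\tau$ to the modes $p$ and $q$. Rotate their phases so that $\mathrm{Tr}(\tau A_pA_q)=m$ and $\nu=\mathrm{Tr}(\tau A_p^\dagger A_q)\ge0$. Cauchy–Schwarz gives $\nu\le\theta$. The variables $\zeta_\pm=(\zeta_p\pm\zeta_q)/\sqrt2$ are independent, with $\mathbb E|\zeta_\pm|^2=s\pm\nu$ and $\mathbb E\zeta_\pm^2=\pm m$. Thus, with $D_\pm=(s\pm\nu)^2-m^2$,
$$\langle\zeta|\tau|\zeta\rangle=\prod_\pm D_\pm^{-1/2}\exp\Big(-\frac{(s\pm\nu)|\zeta_\pm|^2\mp m\,\mathrm{Re}\,\zeta_\pm^2}{D_\pm}\Big).$$

The Taylor coefficients of $e^{|\zeta|^2}\langle\zeta|\tau|\zeta\rangle$ give the matrix entries of $\tau$ in the number basis. The adjoint of our channel maps $I$, $|1\rangle\langle1|$, $|0\rangle\langle1|$ and $|1\rangle\langle0|$ to the same operators on the mode. So finitely many of these entries, together with the one-mode states, determine the two-qubit marginal.

The displayed function is even, so $\tau$ has no entries between even and odd total occupation. Its constant coefficient and its $\bar\zeta_p\bar\zeta_q$ coefficient give
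$$\tau_0:=\langle00|\tau|00\rangle=(D_+D_-)^{-1/2},\qquad\frac{\langle11|\tau|00\rangle}{\tau_0}=\beta:=\frac m2\Big(\frac1{D_+}+\frac1{D_-}\Big).$$
Undoing the phase rotation multiplies the second quantity by $e^{i\arg M_{pq}}$.

Put $D=s^2-m^2$. Then $D\ge s\ge1.02$, and
$$D_+D_-=D^2-\nu^2(2s^2+2m^2-\nu^2),\qquad\beta=\frac{m(D+\nu^2)}{D_+D_-}.$$
Using $\nu\le1/40$ and $2s^2+2m^2<2.16$, we obtain
$$\tau_0\ge\frac1D,\qquad\frac m{s^2}\le\beta\le0.985\,m.$$

Let $P_O=|\gamma\rangle\langle\gamma|$. Then $|\gamma_{00}|^2=|\gamma_{11}|^2=(1+u_p\cdot Ou_q)/4$. Put $\gamma^{\rm ev}=\gamma_{00}|00\rangle+\gamma_{11}|11\rangle$. Discard all Kraus operators but the first, and discard the odd sector. These contributions are nonnegative. By Cauchy–Schwarz,
$$\mathrm{Tr}(P_O\rho)\ge\langle\gamma^{\rm ev}|\tau|\gamma^{\rm ev}\rangle\ge\frac{|\langle\gamma^{\rm ev}|\tau|00\rangle|^2}{\tau_0}=\tau_0\,\big|\bar\gamma_{00}+\bar\gamma_{11}\beta e^{i\arg M_{pq}}\big|^2.$$

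With matching phase and $z=m/s^2$, we have $D\le s^2(1-z^2)$. Hence $\tau_0(1+\beta)^2\ge s^{-2}(1+z)/(1-z)$. With an arbitrary phase,
$$\tau_0(1-\beta)^2\ge\frac{(1-0.985m)^2}{s^2(1-0.95m^2)}\ge\frac1{s^2}\cdot\frac{1-m}{1+m}.$$
The last step is equivalent to $0.03m-0.049775m^2+0.020225m^3\ge0$, which holds since $m<0.17$. ∎

*Proof of Theorem 5.* By Lemma 6, each edge has at most one heavy test. Lemma 7, applied to the heavy tests at $p$, gives
$$\sum_q|M_{pq}|^2\le0.16^2\le\theta s.$$
So the output is defined. Every step takes polynomial time.

Let $\alpha=0.62/s^2>0.5901$. By Lemmas 9 and 11, the expected Bloch vector of qubit $p$ is exactly $\alpha a_p$. Therefore
$$\mathbb E\,\mathrm{Tr}(L_{pq}\rho)=\alpha\langle L_{pq}\rangle.$$

Now consider a test of the edge $(p,q)$ with load $x$, and let $m=|M_{pq}|$. Note that $m$ is not random.

- If the test is heavy, its phase is matched and $m/s^2\ge z(x)$.
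- Otherwise $x\le0$. Either $m=0$, or another test of the edge is heavy with load at most $-x$, by Lemma 6. In both cases $-m\ge0.28x=z(x)$.

The function $(1+z)/(1-z)$ is increasing, so (7) holds with $z=z(x)$. Taking expectations and applying Lemma 10,
$$\mathbb E\,\mathrm{Tr}(P_O\rho)\ge\frac{1+\Phi}{4s^2}\cdot\frac{1+z}{1-z}\ge\alpha\,\frac{1+y}4=\alpha\langle P_O\rangle.$$
Summing over the decompositions (3) gives $\mathbb E\,\mathrm{Tr}(H\rho)\ge\alpha\langle H\rangle$. Claim 3 completes the proof, with the gap between $\alpha$ and $0.59$ covering the error in solving (S). ∎

## 4 Improved approximation for terms without 1-local parts

When every $L_{pq}$ vanishes, the single-qubit means do not affect the energy, and damping is unnecessary.

**Algorithm 2.** Run Algorithm 1 with the following changes. Define the loads by $x=(y-1)/2$. Replace Steps 3 and 4 by $u_p=w_p$. Use $\theta=1/50$, and set $|M_{pq}|=\min\{0.28x,\ 0.142\sqrt x\}$ for heavy tests.

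**Theorem 12.** *Suppose every $H_{pq}$ is positive semidefinite and has no 1-local part. Then Algorithm 2 runs in polynomial time and outputs a state with expected energy at least $0.615\,\mathrm{OPT}$.*

*Proof.* Orthogonal tests satisfy $x+x'=e^TTe-1\le0$. The second inequality of Lemma 7 gives $\sum_q|M_{pq}|^2\le0.142^2\le\theta s$. As before, (7) holds with
$$z=0.28x\quad(x\le0),\qquad z=\min\{0.269x,\ 0.1364\sqrt x\}\quad(x\ge0).$$
By Lemma 8, $\Phi\ge f(1+2x)$. Since $0.64/s^2>0.6151$, it suffices to prove that
$$(1+z)\big(1+f(1+2x)\big)-1.28(1-z)(1+x)\ge0.$$

For $x\le0$, the left side is at least
$$0.0062+0.1053x+0.545x^2.$$
When $z=0.269x$, the first line in (1) bounds it below by
$$0.0062-0.004x+0.5x^2.$$
Both quadratics have negative discriminant.

In the remaining case, $z=0.1364t$ with $t=\sqrt x\in[1/2,1]$. The other two lines in (1) give the lower bounds
$$-0.025+0.3457t-0.6t^2+0.2673t^3\qquad\text{and}\qquad-0.099+0.3356t-0.494t^2+0.2818t^3.$$
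On $[1/2,1]$ the first is decreasing and the second is increasing. Both exceed $0.0007$ at $t=\sqrt{0.7}$. Hence at least one of them is positive at every point of the interval. ∎
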